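# Score Ordering Beyond Polytrees: Sharp Finite-Sample Guarantees for Root Cause Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Root Cause Analysis (RCA) asks which causal mechanism produced an anomaly. With one anomalous sample and no causal graph, a simple method is to shortlist every variable whose marginal anomaly score is within a margin $\Delta$ of the largest. Orchard et al. bound the probability of missing the root cause by $n\,d_{\max}e^{-\Delta}$, assuming a polytree, score typicality and exact scores. We first improve this to $(n-1)e^{-\Delta}$ and extend it to all multitrees, the largest class on which typicality suffices. Our main result then replaces all three assumptions by a sign condition: the collider-free paths from the root cause to each descendant are monotone and agree in sign. The graph may be dense and contain hidden confounders, the corrupted mechanism is arbitrary, and the scores are estimated from any number $k$ of samples. The miss probability is $O(ne^{-\Delta}\log k)$, and a matching lower bound shows that the logarithm is needed. For exact scores, a score-dependent margin $\varphi$ gives a nontrivial guarantee only if $\sum_l e^{-\varphi(l)}$ converges, and this sum determines the worst-case error up to constants. Finally, the sign condition is necessary: where it fails, no margin works.

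## 1 Introduction

One fault in a connected system can make many variables look abnormal, and a repair helps only if it is applied to the right one. In the causal formulation of RCA [1, 2], the fault replaces the mechanism of one variable, and the task is to name that variable. The task is hardest when there is a single anomalous sample and the causal graph is unknown.

For this setting, Orchard et al. [3] propose SCORE ORDERING, which keeps the variables whose marginal scores are within $\Delta$ of the maximum. Their top-$k$ theorem [3, Section 3.4] bounds the probability of missing the root cause by
$$n\,d_{\max}\,e^{-\Delta},\tag{1}$$
where $n$ is the number of variables and $d_{\max}$ the largest in-degree. It requires a polytree, exact scores, and *score typicality*, a condition on the conditional distributions at the anomalous point. They verify typicality for monotone cause-effect pairs, which is our starting point.

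Beyond polytrees, less is known. For linear models and shifts tending to infinity, Li et al. [4] determine when the root cause has the largest $z^2$-score. Absence of confounding or non-negative coefficients suffice, whereas cancelling paths can make an effect score higher than its cause. Schkoda and Janzing [5] allow cycles, again in linear models. Ebtekar et al. [6] treat all DAGs, but their scores are uncomputable and their bound involves the *conditional* score of the root cause. Hore and Ramdas [7] give distribution-free confidence sets in a different setting, with whole data streams. The most recent nonparametric tests based on marginal scores [8] still assume typicality and a polytree, and their authors note the difficulty of dropping the latter.

### 1.1 Our contributions

We determine on which graphs score ordering is valid and which margin it needs.

- Under the assumptions of [3], the bound (1) improves to $(n-1)e^{-\Delta}$ and holds on all multitrees (Theorem 3.3).
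- On any DAG in which the root cause is *coherent* (Definition 2.1), score ordering is valid with estimated scores and without typicality (Theorem 3.4, the main result). Up to a constant, $d_{\max}$ is replaced by $\log k$. Theorem 3.5 is the counterpart for exact scores.
- These two bounds are optimal up to absolute constants (Theorem 3.6).
- Neither graphical condition can be weakened (Theorem 3.7).

Several ingredients are classical. Signed causal graphs go back to Wellman [9]. Lemma 3.1 is a variant of results of VanderWeele, Hernán and Robins on the sign of confounding [10, 11], and like them it rests on Harris's inequality [12, 13]. The word "coherent" is borrowed from the study of feed-forward loops [14]. We also use exchangeability of ranks, as in conformal inference [15], and a union bound over geometric scales.

## 2 Preliminaries

Let $G$ be a finite DAG of real-valued variables. The variables $X_1,\dots,X_n$, $n\ge2$, are observed, and any others are hidden. In normal operation
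$$X_v:=f_v(PA_v,U_v),$$
with independent noise variables $U=(U_v)$. Every causal Bayesian network on real variables has this form, with conditional quantile functions as the $f_v$. We assume no densities.

The root cause is an unknown observed node $j$. The anomalous sample $(x_1,\dots,x_n)$ is generated from a fresh copy $U^0$ of the noise, with equation $j$ replaced by
$$X_j:=\xi:=\tilde f(PA_j,\tilde U).$$
Here $\tilde f$ is arbitrary and $\tilde U$ is independent of all other noise. This is the soft intervention of [3]. We call the fault *hard* if $\tilde f$ ignores $PA_j$.

Let $g_i(x,u)$ be the value of $X_i$ when $X_j$ is set to $x$ and the noise is $u$. Then $X_i=g_i(X_j,U)$ and $x_i=g_i(\xi,U^0)$.

### 2.1 Anomaly scores

For a feature map $\tau_i$, the information theoretic (IT) score [1, 2] is
$$S_i(x)=-\log P(\tau_i(X_i)\ge\tau_i(x)).$$
It satisfies $P(S_i(X_i)\ge s)\le e^{-s}$. The conditional score $S(x_i\mid x_j)$ uses $P(X_i\mid X_j=x_j)$ instead of the marginal. Following [3], the pair $(x_j,x_i)$ is *score typical* if $S(x_i\mid x_j)\ge S_i(x_i)-S_j(x_j)$.

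Except where typicality is assumed, we use the tail scores
$$S_i^{+}(x)=-\log P(X_i\ge x),\qquad S_i^{-}(x)=-\log P(X_i\le x).$$
Given $k-1\ge1$ independent normal samples $X^1,\dots,X^{k-1}$, the estimator of [3] is $\log(k/R_i^{\pm})$, where
$$R_i^{+}=1+\#\{a:X_i^a\ge x_i\},\qquad R_i^{-}=1+\#\{a:X_i^a\le x_i\}.$$
We consider two versions, and write $\kappa$ for the number of tails used.

- *One-sided* ($\kappa=1$): $S_i=S_i^+$ and $R_i=R_i^+$.
- *Two-sided* ($\kappa=2$): $S_i=\max(S_i^+,S_i^-)$ and $R_i=\min(R_i^+,R_i^-)$.

Let $s_i$ be the exact score $S_i(x_i)$ or the estimated score $\log(k/R_i)$. SCORE ORDERING with margin $\Delta>0$ returns
$$\mathcal C_\Delta=\{i:\ \max_l s_l<s_i+\Delta\}.$$
For a non-decreasing $\varphi:[0,\infty)\to(0,\infty)$, the list $\mathcal C_\varphi$ uses $\varphi(s_i)$ in place of $\Delta$. Variables with infinite score are always listed.

### 2.2 Signs and coherence

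An edge $v\to w$ may be labelled $+$ or $-$. This means that $f_w$ is non-decreasing, respectively non-increasing, in $X_v$ for all values of its other arguments. By the quantile representation, stochastic monotonicity of $P(X_w\mid PA_w)$ is enough. Unlabelled edges are unrestricted. A path is *signed* if all its edges are labelled, and its sign is then their product.

An *open path* is a path with distinct vertices and no collider. If $i$ is a descendant of $j$, an open path between them is either directed or a *back-door path* $j\leftarrow\cdots\leftarrow a\to\cdots\to i$. We call $i$ *confounded* if a back-door path exists, and write $c$ for the number of confounded observed descendants of $j$.

**Definition 2.1 (Coherence).** The node $j$ is *coherent* if, for each observed descendant $i$, all open paths between $j$ and $i$ are signed and have the same sign $\sigma_i$.

A *multitree* is a DAG with at most one directed path between any two nodes. Polytrees are multitrees, and so are some dense graphs, such as complete bipartite ones directed from one side to the other. In a multitree $c=0$, because a back-door path would give two directed paths from $a$ to $i$.

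**Example 2.2 (Shared load).** Suppose each latency in a service is a non-decreasing function of other latencies and of hidden loads. All edges are then positive, so every node is coherent whatever the graph. More generally, every node of a fully labelled DAG is coherent if directed paths with the same endpoints always have the same sign.

Proofs of the results below are collected in Appendix A.

## 3 Root cause analysis when the root cause may be confounded

### 3.1 Anomalies in confounded cause and effect pairs

Fix a descendant $i$ of $j$. Under confounding, setting $X_j$ differs from observing it, so typicality does not describe the anomalous sample. The following comparison takes its place.

**Lemma 3.1 (Setting a cause is milder than observing it).** *Suppose all open paths between $j$ and $i$ are positive. Then $g_i(x,u)$ is non-decreasing in $x$. Moreover, for every $x$, every upper half-line $D$, and every non-decreasing $h:\mathbb R\to[0,1]$ vanishing on $(-\infty,x)$,*
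$$E\big[h(X_j)\mathbf 1\{X_i\in D\}\big]\ \ge\ E[h(X_j)]\;P\big(g_i(x,U)\in D\big).\tag{2}$$

Taking $h=\mathbf 1_{[x,\infty)}$ and $D=\{S_i^+\ge s\}$ gives
$$P\big(S_i^+(g_i(x,U))\ge s\big)\le e^{S_j^+(x)-s}.\tag{3}$$

This controls each fixed $x$. A soft fault, however, may choose $x$ as a function of the confounders, and each $x$ has its own exceptional noise values. Monotonicity lets us handle all $x$ of similar rank at once, so we pay only for the number of scales.

Estimated scores lie in $[0,\log k]$, so nothing is excluded if $\Delta>\log k$. For $0<\Delta\le\log k$, put
$$\varepsilon=e^{-\Delta},\qquad L=\lceil\log_2(2k\varepsilon)\rceil .$$

**Lemma 3.2 (Estimated scores rarely increase).** *Under the hypothesis of Lemma 3.1, $P(R_i^+\le\varepsilon R_j^+)$ is at most*

*(a) $\varepsilon$, if $i$ is unconfounded or the fault is hard;*

*(b) $2L\varepsilon$, for every fault.*

Neither bound contains an estimation error.

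### 3.2 Anomalies in multitrees

We first revisit the setting of [3], with arbitrary mechanisms and feature maps. The proof of (1) applies typicality to an ancestor and a descendant after collapsing the path between them. We use it in the same way. Let $\mathcal T$ be the event that $(x_j,x_i)$ is score typical for every observed descendant $i$ of $j$.

**Theorem 3.3 (Bound without the in-degree).** *Suppose $c=0$, as holds in every multitree. For exact IT scores and every fault,*
$$P(j\notin\mathcal C_\Delta,\ \mathcal T)\le(n-1)e^{-\Delta}.$$

The constant $n-1$ is optimal. Take $X_1\sim\mathrm{Exp}(1)$ and $X_i:=B_i\mathbf 1\{X_1\ge s\}$ for $i\ge2$, with independent $B_i\sim\mathrm{Bernoulli}(e^{-\Delta})$ and $s\ge0$. Use one-sided scores and the fault $X_1:=s$. Then $\mathcal T$ always holds, and the root cause is missed with probability $1-(1-e^{-\Delta})^{n-1}$.

### 3.3 Shortlist of root causes in general DAGs

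We now allow confounding and drop typicality. The next two theorems hold for two-sided scores, and also for one-sided scores when all $\sigma_i=+$.

**Theorem 3.4 (Finite-sample bound on missing the root cause).** *Let $j$ be coherent and $0<\Delta\le\log k$. With estimated scores, for every fault,*
$$P(j\notin\mathcal C_\Delta)\ \le\ \kappa\,\big[(n-1-c)+2Lc\big]\,e^{-\Delta}\ \le\ 2\kappa\,(n-1)\,L\,e^{-\Delta}.$$
*For hard faults the bound is $\kappa(n-1)e^{-\Delta}$. The probability is over both the normal samples and the anomalous sample.*

The bound does not depend on degrees, on the number of hidden variables, or on the strength of the anomaly. By contrast, the score approximation in [3, Appendix B] uses a number of samples exponential in the largest score.

Since $L\le\lceil\log_2k\rceil$ when $\Delta\ge\log2$, the following algorithm lists a coherent root cause with probability at least $1-\alpha$. It needs neither the graph nor the signs.

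> **Algorithm 1 (Score Ordering with a calibrated margin).**
> **Require:** $k-1$ normal samples, one anomalous sample, level $\alpha\in(0,1)$.
> 1. Compute the two-sided ranks $R_1,\dots,R_n$.
> 2. Set $A\leftarrow4(n-1)\lceil\log_2k\rceil/\alpha$.
> 3. **Return** $\{i: R_i<A\min_lR_l\}$.

Exact scores have infinitely many scales, so the margin has to grow with the score. Write
$$\beta(\varphi)=\sum_{l=0}^\infty e^{-\varphi(l)}.$$

**Theorem 3.5 (Bound for exact scores).** *Let $j$ be coherent. With exact scores, for every fault,*
$$P(j\notin\mathcal C_\varphi)\le\kappa\big[(n-1-c)\,e^{-\varphi(0)}+e\,c\,\beta(\varphi)\big]\le e\,\kappa\,(n-1)\,\beta(\varphi),$$
*where $0\cdot\infty=0$. For hard faults the bound is $\kappa(n-1)e^{-\varphi(0)}$.*

For instance, $\varphi(s)=\log(2e\kappa(n-1)/\alpha)+2\log(1+s)$ gives coverage $1-\alpha$.

### 3.4 Optimality and limitations of score ordering

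The union bound over scales loses only a constant factor.

**Theorem 3.6 (Matching lower bounds).** *Use one-sided scores and let $n\ge2$. Each of the following is attained by a model with positive edges and in-degree at most two, and a suitable fault.*

*(a) For estimated scores and $0<\Delta\le\log(k-1)$,*
$$P(j\notin\mathcal C_\Delta)\ge\tfrac1{2000}\min\{1,\ nLe^{-\Delta}\}.$$
*If $n\ge8L+2$, no hidden variables are needed.*

*(b) For exact scores and any margin $\varphi$,*
$$P(j\notin\mathcal C_\varphi)\ge\tfrac16\min\{1,\ (n-1)\beta(\varphi)\}.$$
*If $\beta(\varphi)=\infty$, this probability can be made arbitrarily close to one.*

Over models with positive edges, the worst-case miss probabilities are therefore of order $\min\{1,nLe^{-\Delta}\}$ and $\min\{1,n\beta(\varphi)\}$. In particular, (1) does not extend to general DAGs, even fully observed ones with increasing mechanisms. With exact scores, no margin of the form $C+\log(1+s)$ gives any guarantee.

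The graphical conditions are also exact. The next result builds on the path cancellation in the linear examples of [4, 6].

**Theorem 3.7 (The graphical conditions are necessary).** *Fix $G$ and an observed node $j$.*

*(a) If $j$ is not coherent, there are a model respecting the labels and a hard fault at $j$ such that, with exact two-sided scores, $P(j\notin\mathcal C_\varphi)=1$ for every $\varphi$. With estimated two-sided scores, $P(j\notin\mathcal C_\Delta)\to1$ as $k\to\infty$, for every $\Delta$.*

*(b) Disregard the labels and suppose $c\ge1$. For every $\Delta,\eta>0$ there are a linear Gaussian model and a hard fault at $j$ such that, with $\tau_i=|\cdot|$, all pairs are score typical and $P(j\notin\mathcal C_\Delta)\ge1-\eta$. Every fully observed DAG that is not a multitree has a node with $c\ge1$.*

## 4 Conclusion

On a labelled graph, score ordering admits a valid margin for all models and faults exactly when the root cause is coherent. In the worst case, confounding costs one factor for the number of score scales, and estimating the scores adds no further error term.

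Some limitations remain. Theorems 3.4 and 3.5 use tail scores and need monotonicity along the open paths, while other mechanisms are covered only by Theorem 3.3. Our upper and lower bounds differ by constants. As in [3], there is a single root cause, and estimated scores can exclude a variable only if $k\ge e^\Delta$. The results are theoretical, and we report no experiments.

## Appendix A: Proofs

We use three elementary facts. For a directed path $Q$, its segment from $y$ to $z$ is written $Q[y,z]$.

**Fact 1 (Signs compose).** *If all directed paths from $v$ to $w$ have sign $\sigma$, then $\sigma X_w$ is non-decreasing in the value assigned to $v$, with the noise and any set of other nodes held fixed.*

Consider the nodes $y$ lying on these paths. All directed paths from $y$ to $w$ have one sign $s(y)$, with $s(w)=+$. An edge $y\to z$ between such nodes has sign $s(y)s(z)$. Their other parents are unaffected by $v$. By induction in topological order, each $s(y)X_y$ is non-decreasing in $\sigma X_v$.

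**Fact 2 (No confounding).** *If the descendant $i$ is unconfounded, the random function $g_i(\cdot,U)$ is independent of $X_j$, and $g_i(\cdot,U^0)$ is independent of $\xi$.*

The function involves only the noise of $i$ and of nodes with a directed path to $i$ avoiding $j$. Suppose such a path contained an ancestor of $j$, and let $a$ be the last one on it. The rest of the path and any directed path from $a$ to $j$ would form a back-door path. So the noise variables involved are disjoint from those determining $X_j$ or $\xi$.

**Fact 3 (Ranks).** *Let $Y_1,\dots,Y_{q-1}$ be i.i.d., independent of $Y_0$, and stochastically at least as large as $Y_0$. Then, for $w\ge0$,*
$$P\big(1+\#\{a\ge1:Y_a\ge Y_0\}\le w\big)\le w/q.$$

By quantile coupling, we may lower the $Y_a$ so that all $q$ variables are i.i.d. At most $w$ indices $b$ satisfy $\#\{a\ge0:Y_a\ge Y_b\}\le w$, as one sees from the smallest such $Y_b$. Exchangeability gives the bound.

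### A.1 Proof of Lemma 3.1

Monotonicity of $g_i$ follows from Fact 1.

Fix $x$. Delete the edges out of $j$, feed the constant $x$ to its former children, and keep only $j$, $i$ and their remaining ancestors. Call the resulting graph $G'$. Its sinks are exactly $j$ and $i$, with values $X_j$ and $g_i(x,U)$. All paths in Steps 1–3 are directed paths in $G'$.

A *fork* from $v$ is a pair of paths from $v$, one to each sink, that share only $v$. A fork is an open path of $G$, so its two branches are signed and have equal signs. Let $\Gamma$ consist of the two sinks and all nodes that have a fork.

**Step 1: for $v\in\Gamma$, all paths from $v$ to a sink have a common sign $s(v)$.**

Put $s(j)=s(i)=+$. For any other $v\in\Gamma$, fix a fork $(Q_1,Q_2)$ from $v$. For $y$ on this fork, let $r(y)$ be the sign of its branch from $y$ onward. The two branches agree at $y=v$.

Any path from $v$ to a sink splits into segments $Q$ that run from a fork vertex $y$ to a fork vertex $z\neq v$ and have no interior vertex on the fork. We claim that $Q$ is signed, with sign $r(y)r(z)$.

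- If $y$ and $z$ lie on a common branch, replacing the part between them by $Q$ gives another fork from $v$. So $Q$ has the sign of the replaced part.
- Otherwise, say $y\in Q_1\setminus\{v\}$ and $z\in Q_2$. Then $Q_1$ from $y$ onward, and $Q$ followed by $Q_2$ from $z$ onward, form a fork from $y$. Equality of its branch signs gives the claim.

Multiplying over segments shows that the whole path has sign $r(v)=:s(v)$.

**Step 2: the other nodes can be absorbed into $\Gamma$.**

Say that $z\ne v$ *blocks* $v$ if every path from $v$ to a sink contains $z$. No node of $\Gamma$ is blocked. By the fan form of Menger's theorem, every non-sink without a fork is blocked by a single node, necessarily a descendant. Blocking is transitive, so each $v\notin\Gamma$ is blocked by some $d(v)\in\Gamma$. This node is unique, because of two blockers of $v$ the later one blocks the earlier one.

Put $d(t)=t$ for $t\in\Gamma$, and let $B_t=\{v:d(v)=t\}$. If $v\notin\Gamma$, each child of $v$ equals $d(v)$ or is blocked by it. Hence every edge leaving $B_t$ starts at $t$. Substituting the equations within $B_t$ gives
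$$X_t=F_t\big((X_{t'})_{t'\in I_t},\,U_{B_t}\big),\qquad t\in\Gamma,$$
where $I_t\subseteq\Gamma$ consists of proper ancestors of $t$. The vectors $U_{B_t}$ are independent, since the sets $B_t$ are disjoint.

**Step 3: positive correlation.**

By Step 1, every path from $t'\in I_t$ to $t$ has sign $s(t')s(t)$. Put $Y_t=s(t)X_t$. By Fact 1, $Y_t$ is non-decreasing in $(Y_{t'})_{t'\in I_t}$ for fixed $U_{B_t}$. Its conditional quantile function is therefore non-decreasing in these inputs and in the quantile level.

Generate the $Y_t$ in topological order by applying these quantile functions to independent uniform variables. This shows that $(X_j,g_i(x,U))$ has the law of a pair of non-decreasing functions of independent variables. Harris's inequality [12, 13] states that two bounded non-decreasing functions of independent real variables have non-negative covariance. Thus
$$E\big[h(X_j)\mathbf 1\{g_i(x,U)\in D\}\big]\ge E[h(X_j)]\,P(g_i(x,U)\in D).$$

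Return to the original model. Where $h(X_j)>0$ we have $X_j\ge x$, and so $X_i=g_i(X_j,U)\ge g_i(x,U)$. This proves (2). ∎

### A.2 Proof of Lemma 3.2

**(a)** In both cases $\xi$ is independent of $g_i(\cdot,U^0)$, by Fact 2 or by hardness. Condition on $\xi=x$ and on the set $I=\{a:X_j^a\ge x\}$, so that $R_j^+=|I|+1$. If $I$ is empty, the event is impossible.

Otherwise the $X_i^a$, $a\in I$, are i.i.d. with law $P(X_i\mid X_j\ge x)$ and independent of $x_i=g_i(x,U^0)$. By (2) with $h=\mathbf 1_{[x,\infty)}$, they stochastically dominate $x_i$. Since $R_i^+\ge1+\#\{a\in I:X_i^a\ge x_i\}$, Fact 3 with $q=R_j^+$ and $w=\varepsilon q$ gives the bound.

**(b)** For $1\le q\le k-1$, let $z_q$ be the $q$-th largest normal value of $X_j$, and put
$$W_q=1+\#\{a:X_i^a\ge g_i(z_q,U^0)\}.$$
This quantity does not involve the fault. We claim that
$$P(W_q\le w)\le w/q.\tag{4}$$

Let $F$ be the distribution function of $X_j$. To break ties, attach an independent uniform $V^a$ to each normal sample and put
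$$T^a=(1-V^a)F(X_j^a-)+V^aF(X_j^a).$$
Then $T^a$ is uniform on $(0,1)$ and $X_j^a=F^{-1}(T^a)$ almost surely [16], where $F^{-1}(t)=\inf\{x:F(x)\ge t\}$.

Condition on the $q$-th largest value $t$ of the $T^a$, and on which $q-1$ samples exceed it. Then $z_q=F^{-1}(t)$, and those samples are i.i.d. from the normal distribution conditioned on $T>t$. The function
$$h(y)=P\big((1-V)F(y-)+VF(y)>t\big)$$
equals $P(T>t\mid X_j=y)$. It is non-decreasing and vanishes for $y<z_q$. By (2), the $X_i$-values of those samples stochastically dominate $g_i(z_q,U^0)$, and they are conditionally independent of it. Fact 3 gives (4).

Now let $q_0=\lceil1/\varepsilon\rceil-1$ and $q_l=2^lq_0$. Since $\varepsilon<1$, we have $q_0\ge\max\{1,1/(2\varepsilon)\}$, and hence $q_L\ge k$.

Suppose $R_i^+\le\varepsilon R_j^+$. Then $q_0<1/\varepsilon\le R_j^+\le k$, so $q_l<R_j^+\le2q_l$ for some $0\le l<L$ with $q_l\le k-1$. At least $q_l$ normal values of $X_j$ are at least $\xi$, so $\xi\le z_{q_l}$. Monotonicity gives $x_i\le g_i(z_{q_l},U^0)$, whence
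$$W_{q_l}\le R_i^+\le2\varepsilon q_l .$$
By (4), this has probability at most $2\varepsilon$ for each $l$. Summing over $l$ proves (b). ∎

### A.3 Proof of Theorem 3.3

If $j\notin\mathcal C_\Delta$, then $s_j<\infty$ and $s_i\ge s_j+\Delta$ for some $i\ne j$. We bound the contribution of each $i$.

If $i$ is not a descendant of $j$, then $x_i$ has its normal law, so $P(s_i\ge\Delta)\le e^{-\Delta}$.

If $i$ is a descendant, Fact 2 shows that the law of $g_i(x,U)$ is the version of $P(X_i\mid X_j=x)$ defined by the mechanisms. It is also the law of $x_i$ given $\xi=x$. On $\mathcal T$, the gap forces $S(x_i\mid x_j)\ge\Delta$, which has probability at most $e^{-\Delta}$ given $\xi$.

A union bound over the $n-1$ indices finishes the proof. ∎

### A.4 Proof of Theorem 3.4

If $j\notin\mathcal C_\Delta$, then $R_i^\rho\le\varepsilon R_j$ for some $i\neq j$ and one of the $\kappa$ tails $\rho$.

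If $i$ is not a descendant, $x_i$ and the $X_i^a$ are i.i.d. Since $R_j\le k$, Fact 3 bounds the probability by $\varepsilon$.

If $i$ is a descendant, then $R_j\le R_j^{\rho\sigma_i}$, so the event implies $R_i^\rho\le\varepsilon R_j^{\rho\sigma_i}$. Replace $X_i$ by $\rho X_i$ and $X_j$ by $\rho\sigma_iX_j$. Negating a variable flips the labels of the edges at it, so the sign of every open path between $j$ and $i$ is multiplied by $\sigma_i$ and becomes positive. The implied event becomes $R_i^+\le\varepsilon R_j^+$. By Lemma 3.2, its probability is at most $\varepsilon$ if $i$ is unconfounded or the fault is hard, and at most $2L\varepsilon$ otherwise.

Summing over $i$ and $\rho$ gives the theorem. ∎

### A.5 Proof of Theorem 3.5

We again take a union bound over $i\ne j$ and the $\kappa$ tails. A non-descendant contributes at most $e^{-\varphi(0)}$ per tail.

For a descendant, negate variables as in A.4. Since $s+\varphi(s)$ is increasing, it suffices to treat positive paths and the event
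$$\mathcal E=\big\{S_j^+(\xi)<\infty,\ \ S_i^+(x_i)\ge S_j^+(\xi)+\varphi(S_j^+(\xi))\big\}.$$
If $i$ is unconfounded or the fault is hard, conditioning on $\xi$ and applying (3) gives $P(\mathcal E)\le e^{-\varphi(0)}$.

In general, fix an integer $l\ge0$. Choose a non-decreasing sequence $(y_r)$ in the interval $J_l=\{x:S_j^+(x)<l+1\}$ such that every point of $J_l$ is at most some $y_r$. The events
$$\big\{S_i^+(g_i(y_r,U^0))\ge l+\varphi(l)\big\}$$
increase with $r$, and by (3) each has probability at most $e^{1-\varphi(l)}$. The same bound holds for their union, which contains $\mathcal E\cap\{l\le S_j^+(\xi)<l+1\}$. Summing over $l$ gives $P(\mathcal E)\le e\,\beta(\varphi)$. ∎

### A.6 Proof of Theorem 3.6

**The model.** Fix an integer $M\ge1$, probabilities $\pi_0\ge\dots\ge\pi_{M-1}$, and $p\in(0,1]$. Let $H_l\sim\mathrm{Bernoulli}(\pi_l)$, $U_1\sim\mathrm{Exp}(1)$ and $B_1,\dots,B_N\sim\mathrm{Bernoulli}(p)$ be independent. With $K_{-1}=Z_{-1}=0$, define for $0\le l<M$ and $1\le r\le N$
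$$
\begin{aligned}
K_l&:=\max\{K_{l-1},(l+1)H_l\}, & X_1&:=U_1+K_{M-1}/(5M),\\
D_l&:=(l+1)\mathbf 1\{H_l\ge1,\ X_1\ge l\}, & Z_l&:=\max\{Z_{l-1},D_l\},\\
Y_r&:=B_rZ_{M-1}.
\end{aligned}
$$
Here $U_1$ and the $B_r$ are noise variables. All edges are positive and all in-degrees are at most two.

We observe $X_1$ and the $Y_r$. If the $4M$ nodes $H_l,K_l,D_l,Z_l$ are hidden, take $N=n-1$. If they are observed, take $N=n-1-4M$.

Since $U_1\le X_1\le U_1+1/5$ and $e^{1/5}/(1-e^{-1})<2$, in normal operation
$$P(X_1\ge l)\ge e^{-l},\qquad P(Y_r\ge l+1)\le p\sum_{l'\ge l}\pi_{l'}e^{1/5-l'}\le2p\,\pi_le^{-l}.\tag{5}$$

The fault is $X_1:=K_{M-1}-1$. Let $\mathcal A$ be the event that, in the anomalous sample, some $H_l=1$ and some $B_r=1$. On $\mathcal A$, if $l$ is the largest index with $H_l=1$, then $X_1=l$ and some $Y_r=l+1$. Moreover,
$$P(\mathcal A)\ge\big(1-e^{-\sum_l\pi_l}\big)\big(1-(1-p)^N\big).\tag{6}$$
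When $\sum_l\pi_l=1$, this is at least $(1-e^{-1})^2\min\{1,Np\}\ge0.39\min\{1,Np\}$.

**(a)** Put $m=k-1$ and $M=1+\lfloor\log(\varepsilon m)\rfloor$. Then
$$M\le L\le3+\log_2(\varepsilon m)\le5M.$$
Take $\pi_l=1/M$ and $p=\min\{1,\varepsilon M/16\}$.

Condition on an anomalous sample in $\mathcal A$, with $l$ and $r$ as above. Let $\mu=me^{-l}$, so that $\varepsilon\mu\ge1$. We use (5) twice.

- The count $R_1-1$ is binomial with mean at least $\mu$. A binomial variable is at least the floor of its mean with probability at least $1/2$ [17]. So $P(R_1>\mu)\ge1/2$.
- The number of normal samples with $Y_r\ge l+1$ has mean at most $\varepsilon\mu/8$. By Markov's inequality it is below $\varepsilon\mu/2$ with probability at least $3/4$. In that case the rank of $Y_r$ is at most $\lceil\varepsilon\mu/2\rceil\le\varepsilon\mu$.

With probability at least $1/4$ both events occur, and then $1\notin\mathcal C_\Delta$.

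We have $N\ge n/2$ in the hidden version, and also in the observed version when $n\ge8L+2$. Therefore
$$P(1\notin\mathcal C_\Delta)\ge\frac{0.39}{4}\min\Big\{1,\frac{nL\varepsilon}{160}\Big\}\ge\frac1{2000}\min\{1,nL\varepsilon\}.$$

**(b)** Use the hidden version. Suppose $2p\pi_l\le e^{-\varphi(l)}$ for all $l$. On $\mathcal A$, (5) shows that the root cause has score at most $l$, while some $Y_r$ has score at least $l+\varphi(l)$. So $\mathcal A$ implies $1\notin\mathcal C_\varphi$. Let $\beta_M=\sum_{l<M}e^{-\varphi(l)}$.

If $\beta(\varphi)<\infty$, take $\pi_l=e^{-\varphi(l)}/\beta_M$ and $p=\min\{1,\beta_M/2\}$. Then $P(\mathcal A)\ge0.195\min\{1,(n-1)\beta_M\}$, which gives the claim for large $M$.

If $\beta(\varphi)=\infty$, take $\pi_l=e^{-\varphi(l)}/2$ and $p=1$. By (6), $P(\mathcal A)\ge1-e^{-\beta_M/2}\to1$. ∎

### A.7 Proof of Theorem 3.7

Let $Z$ be standard Gaussian. To *copy* along a directed path means to set each node equal to its predecessor times the sign of the edge, using $+$ for unlabelled edges. Nodes not mentioned are set to zero. The fault is always $X_j:=0$.

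**(a)** Let $i$ be an observed descendant for which coherence fails. There are three cases.

*Case 1: some directed path from $j$ to $i$ has an unlabelled edge.* Put $X_j:=Z$ and copy along this path, but take the absolute value at that edge. Then $X_i=\pm|Z|$, while $x_i=0$.

*Case 2: two directed paths from $j$ to $i$ have opposite signs.* They meet their common vertices in the same order. So between some consecutive common vertices $u$ and $w$ they have internally disjoint segments of opposite signs. Put $X_j:=Z$, copy to $u$, and then copy along both segments. Let $X_w$ be the minimum of the two values it would receive, which are $Z$ and $-Z$. Copy onward to $i$. Again $X_i=\pm|Z|$ and $x_i=0$.

*Case 3: all directed paths from $j$ to $i$ have sign $\sigma$, and some back-door path is unsigned or has sign $-\sigma$.* If that path is unsigned, add labels so that it has sign $-\sigma$. A model respecting the added labels also respects the original ones.

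Let the back-door path have branches $Q_1$ from $a$ to $j$ and $Q_2$ from $a$ to $i$. Let $Q$ be a directed path from $j$ to $i$, and let $w$ be the first vertex of $Q_2$ on $Q$. Both $Q[w,i]$ and $Q_2[w,i]$ complete $Q[j,w]$ to a directed path from $j$ to $i$, so they have equal signs. Hence $Q_1$ followed by $Q[j,w]$, and $Q_2[a,w]$, are internally disjoint routes from $a$ to $w$ with opposite signs.

Put $X_a:=Z$ and copy along both routes. Let $X_w$ be the sum of the two values it would receive, and copy along $Q[w,i]$. Then $X_i=0$, while $x_i=\pm Z\ne0$ almost surely.

In each case the model respects the labels and $X_j$ is standard Gaussian. Almost surely, one of the two tails of $X_i$ at $x_i$ has probability zero. Thus $s_j=\log2$ and $s_i=\infty$, so $j\notin\mathcal C_\varphi$. With estimated scores, $R_i=1$ almost surely, while $R_j/k\to1/2$ in probability. This proves (a).

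**(b)** Take a back-door path to an observed descendant $i$, and form the two routes from $a$ to $w$ as in Case 3. Give them opposite signs and use the same linear model. Add $\gamma N_v$ to every equation, where $\gamma>0$ and the $N_v$ are independent standard Gaussians.

The model is now centred and non-degenerate Gaussian. As $\gamma\to0$, we have $\mathrm{Var}(X_i)\to0$ and $x_i\to\pm Z$. With $\tau=|\cdot|$ this gives $s_j=0$ and $s_i\to\infty$ in probability, so $P(j\notin\mathcal C_\Delta)\to1$.

For a centred non-degenerate Gaussian pair $(X,Y)$, the probability $P(|Y|\ge|y|\mid X=x)$ is even in $x$ and non-decreasing in $|x|$. Hence
$$P(|Y|\ge|y|\mid X=x)\;P(|X|\ge|x|)\le P(|Y|\ge|y|),$$
which is score typicality of every pair.

Finally, a DAG that is not a multitree contains two distinct, internally disjoint directed paths with common endpoints $a$ and $i$. One of them has an interior node $j$. Its segment from $a$ to $j$, together with the other path, is a back-door path from $j$ to its descendant $i$. ∎
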